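# Beyond Rates: The Exact Minimax Risk of Online Alternating Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Choromanska et al. (2019) gave an $O(1/t)$ error bound for stochastic alternating minimization (AM), assuming that each block is strongly convex and that the blocks are weakly coupled. We determine the best guarantee that such assumptions allow. Let $\Lambda$ hold the block curvatures, $\Gamma$ the coupling constants and $\sigma$ the noise levels, and put $v=(\Lambda-\Gamma)^{-1}\sigma$. If $\Lambda^{-1}\Gamma$ has spectral radius below one, the last iterate of AM has mean squared error at most $v_d^2/(t+1)$ in every block $d$, under the original moment condition and without smoothness. Under bounded variance and initial radii $v/\sqrt\tau$, with $\tau$ above an explicit threshold, the minimax risk from $T$ independent samples is **exactly** $v_d^2/(T+\tau)$, for every $T$ and every block. The minimum is over all randomized algorithms that make subexponentially many queries in the dimension, and AM with parallel block updates attains it. If the spectral radius is at least one, there is a block in which no such algorithm improves on the initial point.

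## 1 Introduction

Auxiliary-variable methods train a neural network by splitting its nested objective into coupled blocks, which are updated separately (Carreira-Perpiñán & Wang, 2014; Taylor et al., 2016). Choromanska et al. (2019) made this approach online. Adapting the EM analysis of Balakrishnan et al. (2017), they stated that stochastic AM with $K$ blocks satisfies

$$
\mathbb E\|\theta^{t+1}-\theta^*\|^2\le \|\theta^0-\theta^*\|^2\Big(\frac{2}{t+3}\Big)^{3/2}+\frac{9\|\sigma\|^2}{[2\xi-3\gamma(K-1)]^2(t+3)} \tag{1}
$$

whenever $\gamma<2\xi/(3(K-1))$. Here $\gamma$ is the largest coupling constant, and $\xi=\min_d 2\mu_d\lambda_d/(\mu_d+\lambda_d)$ combines the block convexity and smoothness constants. (Section 4 shows that $\xi$ needs a correction.) Yan et al. (2025) study trainable step sizes in the same local framework.

The exponent in (1) is well understood. Xu & Yin (2015) obtain $O(1/t)$ for block stochastic gradient methods under joint strong convexity. Spectral conditions on a coupling matrix are classical for block iterations (Bertsekas & Tsitsiklis, 1989), and Lei et al. (2017) use them for stochastic Nash games. Wainwright (2019) and Chen et al. (2020) give finite-sample bounds for contractive stochastic approximation. We therefore make no claim of novelty for an $O(1/t)$ rate under a spectral condition.

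Less is known about the optimal error itself. Finite-sample lower bounds for general algorithms typically match upper bounds only up to constant factors (Agarwal et al., 2012; Jiang & Pananjady, 2026). Exact constants are known asymptotically, for a fixed objective with a Hessian (Polyak & Juditsky, 1992; Duchi & Ruan, 2021). Exact finite-time results are known for SGD and its step-size schedules on convex problems (Grimmer & Shen, 2026; Condat & Richtárik, 2026), and for noiseless optimization under a restricted secant inequality (Guille-Escuret et al., 2022).

This paper gives a stochastic result that is exact at every sample size and compares AM with arbitrary algorithms. The contributions are:

- *upper bounds:* a last-iterate bound for each block, valid for any coupling matrix below the spectral threshold. It improves the corrected form of (1) at every iteration, under fewer assumptions.
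- *exact optimality:* a lower bound with the same value. It holds for i.i.d. data, even if the algorithm reuses samples and queries derivatives of every order.
- *a sharp threshold:* at or above the spectral threshold, no number of samples helps an algorithm with subexponentially many queries. This remains true for some parameters at which exhaustive search achieves $O(1/T)$.

The main difficulty is the lower bound. The coupling constants differ between blocks, so $\Gamma$ is not symmetric, whereas Hessians are. Quadratic examples therefore cannot in general use all the permitted coupling. We construct a smooth objective that uses it along a union of subspaces, one for each possible data set.

The construction builds on three known ideas. Guille-Escuret et al. (2022) prescribe gradients at finitely many points by slowly cutting off linear functions. Random embeddings hide directions from an algorithm (Arjevani et al., 2023), and Jin et al. (2018) use such hiding to separate polynomial from exponential query budgets. Finally, $1/(T+\tau)$ is the classical high-dimensional risk of estimating a Gaussian mean in a ball (Pinsker, 1980).

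## 2 Alternating Minimization: Balancing the Blocks with Step Sizes

**Optimization problem.** Let $\theta=(\theta_1,\dots,\theta_K)$, with $K\ge2$ and $\theta_d\in\mathbb R^{n_d}$. The objective is $f(\theta)=\mathbb E F(\theta;X)$, where $f$ and each $F(\cdot\,;x)$ are continuously differentiable and $\nabla f=\mathbb E\nabla F$. Let $\theta^*$ minimize $f$. We are given $\theta^0$ and radii $r_d>0$ with $\|\theta_d^0-\theta_d^*\|\le r_d$. Norms are Euclidean, and vector inequalities are entrywise.

**Online alternating minimization.** Let $\Pi_d$ be the projection onto the ball $B(\theta_d^0,r_d)$. Sweep $t$ performs, for $d=1,\dots,K$,

$$
\theta_d^{t+1}=\Pi_d\big(\theta_d^t-\eta_d^t\,\nabla_dF(\theta^{t,d};X^{t,d})\big). \tag{2}
$$

We consider three versions.

- *Sequential:* $\theta^{t,d}=(\theta_1^{t+1},\dots,\theta_{d-1}^{t+1},\theta_d^t,\dots,\theta_K^t)$, with a fresh sample for each block. This is the version covered by the original proof, which needs conditionally unbiased gradients.
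- *Parallel:* $\theta^{t,d}=\theta^t$, with one fresh sample $X^t$ for the whole sweep.
- *Single-sample sequential:* the sequential points, with one fresh sample $X^t$ for the whole sweep.

All iterates lie in $\mathcal B=\prod_d B(\theta_d^*,2r_d)$. (The radius called $r_d$ in the original paper is our $2r_d$.) Unlike that paper, we let the step size depend on the block.

## 3 Theoretical analysis

**Setting.** Write $\Delta_d^t=\theta_d^t-\theta_d^*$. Let $f_d^*(\theta_d)$ be the value of $f$ when every other block equals its value in $\theta^*$. The following assumptions are made for each $d$.

**Assumption 3.1** (*Strong convexity*). The function $f_d^*$ is $\lambda_d$-strongly convex on $B(\theta_d^*,2r_d)$, with $\lambda_d>0$.

**Assumption 3.2** (*Smoothness*). On the same ball, $f_d^*$ is $\mu_d$-smooth, with $\mu_d\ge\lambda_d$.

**Assumption 3.3** (*Gradient stability*). For a nonnegative matrix $\Gamma$ with zero diagonal and all $\theta\in\mathcal B$,

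$$
\|\nabla_df(\theta)-\nabla f_d^*(\theta_d)\|\le\sum_i\Gamma_{di}\|\theta_i-\theta_i^*\|.
$$

**Assumption 3.4** (*Variance*). For some $\sigma_d>0$ and all $\theta\in\mathcal B$, we have $\mathbb E\|\nabla_dF(\theta;X)-\nabla_df(\theta)\|^2\le\sigma_d^2$.

Choromanska et al. use Assumptions 3.1–3.3 with $\Gamma_{di}=\gamma_d$ for $i\ne d$. In place of Assumption 3.4 they use the stronger moment condition

$$
\mathbb E\|\nabla_dF(\theta;X)\|^2\le\sigma_d^2\qquad(\theta\in\mathcal B). \tag{3}
$$

Let $\Lambda=\operatorname{diag}(\lambda_d)$ and $M=\Lambda-\Gamma$, and let $\rho$ be the spectral radius of $\Lambda^{-1}\Gamma$. When $\rho<1$, define

$$
v=M^{-1}\sigma,\qquad \kappa=\max_d\frac{(\lambda_d+\mu_d)v_d}{2\sigma_d},\qquad \eta_d^t=\alpha_t\frac{v_d}{\sigma_d}. \tag{4}
$$

The scalars $\alpha_t$ are chosen below. The Neumann series gives $v\ge\Lambda^{-1}\sigma>0$, so $\kappa\ge1$.

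**Statistical guarantees for AM.** The step sizes (4) reduce all $K$ blocks to the recursion of a running average.

**Theorem 3.1.** *Suppose Assumptions 3.1–3.4 hold, $\rho<1$ and $0<\alpha_t\le1/\kappa$. In sequential or parallel AM, if $\mathbb E\|\theta_i^{t,d}-\theta_i^*\|^2\le s\,v_i^2$ for all $i$, then*

$$
\mathbb E\|\Delta_d^{t+1}\|^2\le\big[(1-\alpha_t)^2s+\alpha_t^2\big]v_d^2 .
$$

**Theorem 3.2.** *Suppose Assumptions 3.1 and 3.3 hold and $\rho<1$.*

*(a) Assume (3) and take $\alpha_t=1/(t+2)$. Sequential and parallel AM satisfy, for all $t\ge0$ and all $d$,*

$$
\mathbb E\|\Delta_d^t\|^2\le\frac{v_d^2}{t+1}.
$$

*(b) Assume instead Assumptions 3.2 and 3.4. Fix $\tau>0$ with $\tau\ge\kappa-1$, take $\alpha_t=1/(t+\tau+1)$, and put $s_0=\max\{1/\tau,\ \max_i r_i^2/v_i^2\}$. Sequential and parallel AM satisfy*

$$
\mathbb E\|\Delta_d^t\|^2\le v_d^2\left[\frac1{t+\tau}+\frac{\tau(\tau s_0-1)}{(t+\tau)^2}\right].
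$$

*(c) In the setting of (b), suppose also that $\nabla F(\cdot\,;x)$ is Lipschitz on $\mathcal B$, uniformly in $x$. Single-sample sequential AM satisfies $\mathbb E\|\Delta_d^t\|^2\le v_d^2/t+O(t^{-3/2})$, with a constant independent of the dimensions $n_i$.*

**Lower bounds for arbitrary algorithms.** An algorithm knows $\theta^0$ and all the constants above. Independent samples $X_1,\dots,X_T$ are drawn. A *query* consists of any point $\theta$ and any index $t\le T$. It returns $F(\theta;X_t)$ and all derivatives that exist at $\theta$. Queries may be adaptive and randomized, and the output $\hat\theta$ is arbitrary.

We assume that $\Gamma$ has no zero row. In the original notation, this says that every $\gamma_d$ is positive.

**Theorem 3.3.** *Let $\Gamma$ have no zero row. Let $u>0$ and $\tau>0$ satisfy $Mu\le\sigma$ and $u/\sqrt\tau\le r$. Fix $T\ge1$ and $\delta\in(0,1)$. There is $\nu>0$ such that the following holds for all sufficiently large $n$.*

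*For every algorithm making at most $e^{\nu n}$ queries, there is an instance with $n_1=\dots=n_K=n$, satisfying Assumptions 3.1–3.4, on which*

$$
\mathbb P\left(\|\hat\theta_d-\theta_d^*\|^2\ge(1-\delta)\frac{u_d^2}{T+\tau}\ \text{ for all } d\right)\ge1-\delta .
$$

*The instance is $C^\infty$ and has a unique global minimizer. It satisfies Assumption 3.2 even with $\mu_d=\lambda_d$. On $\mathcal B$, its gradient noise is bounded and does not depend on $\theta$.*

Define the minimax risk

$$
\mathcal R_d(T)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\|\hat\theta_d-\theta_d^*\|^2 .
$$

The supremum covers all dimensions and all instances that satisfy Assumptions 3.1–3.4 with the given constants and radii. The infimum covers algorithms whose number of queries is subexponential in the total dimension. The two bounds combine into the main theorem.

**Theorem 3.4.** *Let $\Gamma$ have no zero row.*

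*(a) Suppose $\rho<1$ and $r=v/\sqrt\tau$, where $\tau>0$ and $\tau\ge\kappa-1$. Then, for every $T\ge1$ and every $d$,*

$$
\boxed{\ \mathcal R_d(T)=\frac{\big[(\Lambda-\Gamma)^{-1}\sigma\big]_d^2}{T+\tau}\ }
$$

*The last iterate of parallel AM attains this value for all $d$ and $T$ simultaneously.*

*(b) If $\rho<1$ and the radii are arbitrary, then $\mathcal R_d(T)=v_d^2/T+O(T^{-2})$.*

*(c) If $\rho\ge1$, there is a block $d$ such that $\mathcal R_d(T)=r_d^2$ for every $T\ge1$.*

**Remark 3.1.** Sequential AM draws $K$ samples per sweep, so its guarantee per sample is asymptotically within a factor $K$ of optimal. Theorem 3.2(c) removes this factor for Lipschitz sample gradients.

**Remark 3.2.** The factor $1$ in Theorem 3.2(a) cannot be replaced by a smaller absolute constant. Indeed, on $\mathcal B$ the hard instances satisfy $\mathbb E\|\nabla_dF\|^2\le\sigma_d^2+4(\lambda_dr_d+(\Gamma r)_d)^2$. If we build them with noise levels $(1-\delta)\sigma$ and small radii, they satisfy (3). Now let $T\to\infty$ and then $\delta\to0$.

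## 4 Examples

**A correction to (1).** Lemma A.1 of Choromanska et al. uses $1-2\eta\mu_d\lambda_d/(\mu_d+\lambda_d)$ as a contraction factor for the distance. The standard result gives this factor for the *squared* distance. For the distance, the valid factor is $1-\eta\lambda_d$, so $\xi$ should be replaced by $\lambda=\min_d\lambda_d$.

Without a correction, (1) is false. Take

$$
F=f=\tfrac12(\theta_1^2+\theta_2^2)-0.99\,\theta_1\theta_2,\qquad \theta^0=(1,1),\qquad r_d=1.
$$

The constants $\lambda_d=1$, $\mu_d=4$ and $\gamma=0.99<16/15=2\xi/3$ are admissible. (An extra uncoupled coordinate in each block makes $\mu_d=4$ tight.) The step prescribed for (1) is $\eta^t=1.5/(0.23(t+2)+1.485)\le\min\{1,7/(t+2)\}$. Each block update multiplies $\min(\theta_1,\theta_2)$ by at least $1-\eta^t/100$. The squared error is therefore $\Omega(t^{-0.28})$.

**Comparison with the corrected bound.** Suppose $\Gamma_{di}\le\gamma$ and $(K-1)\gamma<\lambda$. Then $\rho<1$ and

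$$
\sigma^\top v=v^\top Mv\ge[\lambda-(K-1)\gamma]\|v\|^2 .
$$

Theorem 3.2(a) gives

$$
\mathbb E\|\theta^{t+1}-\theta^*\|^2\le\frac{\|\sigma\|^2}{[\lambda-(K-1)\gamma]^2(t+2)} .
$$

The corrected (1) requires $(K-1)\gamma<2\lambda/3$. Its noise term alone exceeds our bound by a factor of at least $3/2$, and the ratio diverges at the edge of that range.

**Block-dependent coupling.** For $\Gamma_{di}=\gamma_d$, the equation $Mv=\sigma$ reads $(\lambda_d+\gamma_d)v_d=\sigma_d+\gamma_d\sum_i v_i$. Summing over $d$ gives

$$
\sum_i v_i=\frac{\sum_i\sigma_i/(\lambda_i+\gamma_i)}{1-\sum_i\gamma_i/(\lambda_i+\gamma_i)} .
$$

A positive solution exists exactly when $\rho<1$. The sharp threshold under the original gradient stability assumption is thus

$$
\sum_{d=1}^K\frac{\gamma_d}{\lambda_d+\gamma_d}<1 .
$$

One $\gamma_d$ may be arbitrarily large if the others are small enough.

**Layered coupling.** Suppose only adjacent blocks interact, with $\Gamma_{d,d\pm1}\le\gamma<\lambda/2$. Then $\max_dv_d\le\max_d\sigma_d/(\lambda-2\gamma)$. Neither the condition nor the error bound per block depends on the depth $K$.

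**Exhaustive search.** The limit on queries in Theorem 3.3 cannot be dropped. Let $\Gamma_{di}=\gamma_d$, ordered so that $\gamma_1\ge\dots\ge\gamma_K$. Suppose the symmetric matrix with diagonal entries $\lambda_d$ and off-diagonal entries $-\min(\gamma_d,\gamma_i)$ has least eigenvalue $m>0$. Move the blocks from $\theta^*$ to $\theta\in\mathcal B$ in the order $1,\dots,K$, and integrate Assumption 3.3 along each move. With $\Delta=\theta-\theta^*$,

$$
f(\theta)-f(\theta^*)\ge\sum_d\Big(\frac{\lambda_d}2\|\Delta_d\|^2-\gamma_d\|\Delta_d\|\sum_{i<d}\|\Delta_i\|\Big)\ge\frac m2\|\Delta\|^2 .
$$

Suppose the gradient noise does not depend on $\theta$, and let $\bar\zeta$ be its sample mean. An empirical risk minimizer over $\prod_dB(\theta_d^0,r_d)$ satisfies $\frac m2\|\Delta\|^2\le\|\bar\zeta\|\|\Delta\|$. Its risk is at most $4\|\sigma\|^2/(m^2T)$.

For $\lambda_1=\lambda_2=1$, $\gamma_1=4$ and $\gamma_2=1/2$, we get $m=1/2$ and $\rho=\sqrt2$. Exhaustive search then has risk at most $16\|\sigma\|^2/T$ on the very instances that prove Theorem 3.4(c).

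## 5 Conclusions

Under gradient stability, dimension-free convergence with subexponentially many queries is possible exactly when $\rho<1$. In that case the vector $(\Lambda-\Gamma)^{-1}\sigma$ determines both optimal step sizes and the optimal error in each block.

Like the original theorem, the upper bounds are local, assume known constants, and concern the projected scheme (2) rather than its Adam-based implementation. The lower bound is a worst case over dimension. It uses objectives with large Hessians away from the minimizer, which the assumptions permit. Fixed dimension or additional joint smoothness may allow a smaller risk.

# Supplementary Material

## A Proofs

Theorem 3.4 follows from Theorems 3.2 and 3.3. The upper bounds use Lemma A.1, and the lower bound uses Lemmas A.2 and A.3. We state the lemmas first. Write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$.

**Lemma A.1.** *Under Assumptions 3.1 and 3.2, if $0<\eta\le2/(\lambda_d+\mu_d)$ and $\theta_d\in B(\theta_d^*,2r_d)$, then*

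$$
\|\theta_d-\theta_d^*-\eta\nabla f_d^*(\theta_d)\|\le(1-\eta\lambda_d)\|\theta_d-\theta_d^*\| .
$$

This is standard. For a $C^2$ function, $\|I-\eta\nabla^2f_d^*\|\le1-\eta\lambda_d$. Mollification gives the same Lipschitz bound for the gradient step in general, and $\nabla f_d^*(\theta_d^*)=0$.

For the lower bound, fix $\tau>0$ and integers $N>T\ge1$. Let $e_j$ be the standard basis of $\mathbb R^N$ and $\mathbf 1$ the all-ones vector. Define

$$
w=\frac{\mathbf 1}{\sqrt{N\tau}},\qquad y_j=w+e_j-\frac{\mathbf 1}{N}\quad(j=1,\dots,N).
$$

Let $\mathcal S$ be the family of subsets of $\{1,\dots,N\}$ with at most $T$ elements, including the empty set. For $S\in\mathcal S$, let $P_S$ be the orthogonal projection onto $\operatorname{span}\{y_j:j\in S\}$.

**Lemma A.2.** *The $y_j$ form a basis of $\mathbb R^N$, have mean $w$, and satisfy $\|y_j-w\|\le1$. If $|S|=k$, then*

$$
\|w-P_Sw\|=h_k:=\Big(\tau+\frac{kN}{N-k}\Big)^{-1/2}.
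$$

In particular $h_k$ decreases in $k$, and $h_T^2\to1/(T+\tau)$ as $N\to\infty$.

Let $P_S$ act blockwise on $z=(z_1,\dots,z_K)\in(\mathbb R^N)^K$. Given $c\in[0,\infty)^K$, put

$$
D_S(z)=\|z-P_Sz\|,\qquad \ell_S(z)=\sum_dc_d\langle z_d,w-P_Sw\rangle .
$$

Note that $|\ell_S(z)|\le\|c\|h_0D_S(z)$. The next lemma glues these linear functions into one smooth function, at an arbitrarily small cost in the gradient.

**Lemma A.3.** *For every $\varepsilon>0$ there are a $C^\infty$ function $\varphi$ on $(\mathbb R^N)^K$ and $\varepsilon'\in(0,\varepsilon)$ with the following properties.*

1. *We have $|\varphi|\le\varepsilon\|c\|h_0$. If $D_S(z)\ge\varepsilon$ for all $S\in\mathcal S$, then $\varphi$ vanishes near $z$.*
2. *Otherwise, let $k$ be the least size of a set $S\in\mathcal S$ with $D_S(z)<\varepsilon$. Then $\|\nabla_d\varphi(z)\|\le c_dh_k+\varepsilon$ for all $d$.*
3. *If $S\in\mathcal S$ and $D_S(z)<\varepsilon'$, then $\varphi(z)=\varphi(P_Sz)+\ell_S(z)$.*

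### A.1 Proof of Theorem 3.1

Write $\eta=\eta_d^t$. By (4), $\eta\le2/(\lambda_d+\mu_d)$. Lemma A.1, Assumption 3.3 and Minkowski's inequality give

$$
\|\Delta_d^t-\eta\nabla_df(\theta^{t,d})\|_{L^2}\le\big[(1-\eta\lambda_d)v_d+\eta(\Gamma v)_d\big]\sqrt s=(v_d-\eta\sigma_d)\sqrt s=(1-\alpha_t)v_d\sqrt s .
$$

The sample $X^{t,d}$ is independent of $\theta^{t,d}$, so the noise is conditionally centered. Hence

$$
\mathbb E\|\Delta_d^t-\eta\nabla_dF(\theta^{t,d};X^{t,d})\|^2\le(1-\alpha_t)^2v_d^2s+\eta^2\sigma_d^2=\big[(1-\alpha_t)^2s+\alpha_t^2\big]v_d^2 . \tag{5}
$$

The projection $\Pi_d$ is nonexpansive and fixes $\theta_d^*$, so it cannot increase the error. ∎

### A.2 Proof of Theorem 3.2

**Part (a).** Fix $d$ and put $a=\lambda_dv_d/\sigma_d\ge1$. For every $\theta_d\in B(\theta_d^*,2r_d)$, strong convexity, Jensen's inequality and (3) give

$$
\lambda_d\|\theta_d-\theta_d^*\|\le\|\nabla f_d^*(\theta_d)\|\le\sigma_d .
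$$

Thus $\|\Delta_d^t\|\le v_d/a$ at all times. This proves the claim at $t=0$.

We induct over block updates. Let

$$
x=\frac{\|\Delta_d^t\|_{L^2}}{v_d},\qquad x_+=\frac{\|\Delta_d^{t+1}\|_{L^2}}{v_d},\qquad y=\frac1{\sqrt{t+1}},\qquad \alpha=\frac1{t+2}.
$$

By induction, block $i$ of $\theta^{t,d}$ has $L^2$ error at most $yv_i$ for every $i$. In particular $x\le y$. We must show $x_+^2\le1/(t+2)$. If $a^2\ge t+2$, this follows from $x_+\le1/a$, so assume $a^2<t+2$.

Assumptions 3.1 and 3.3 and the Cauchy–Schwarz inequality give

$$
\mathbb E\langle\Delta_d^t,\nabla_df(\theta^{t,d})\rangle\ge\lambda_dv_d^2x^2-v_d(\Gamma v)_d\,xy .
$$

Drop the projection in (2), expand the square, and use (3) together with $(\Gamma v)_d=(a-1)\sigma_d$. This yields

$$
x_+^2\le q(x)+\alpha^2,\qquad q(x)=(1-2\alpha a)x^2+2\alpha(a-1)xy .
$$

For $t=0$, the bound equals $(a-1)x(1-x)+1/4\le a/4<1/2$.

For $t\ge1$, we have $a+1<\sqrt{t+2}+1\le t+2$, so $\alpha(a+1)\le1$. Moreover,

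$$
q(y)-q(x)=(y-x)\big[(1-2\alpha a)x+(1-2\alpha)y\big].
$$

The bracket is affine in $x$. It equals $(1-2\alpha)y\ge0$ at $x=0$ and $2(1-\alpha(a+1))y\ge0$ at $x=y$. Therefore $q(x)\le q(y)=(1-2\alpha)y^2$, and

$$
x_+^2\le\frac{t}{(t+1)(t+2)}+\frac1{(t+2)^2}\le\frac1{t+2}.
$$

**Part (b).** Define

$$
s_t=\frac{t+\tau^2s_0}{(t+\tau)^2}=\frac1{t+\tau}+\frac{\tau(\tau s_0-1)}{(t+\tau)^2}.
$$

This sequence decreases, because $\tau s_0\ge1$. It satisfies $s_{t+1}=(1-\alpha_t)^2s_t+\alpha_t^2$. Also $\alpha_t\le1/\kappa$ and $\|\Delta_d^0\|^2\le s_0v_d^2$.

Induct over block updates. During sweep $t$, each block $i$ has mean squared error at most $s_tv_i^2$, whether or not it has already been updated. Theorem 3.1 then gives the bound $s_{t+1}v_d^2$ for the next block.

**Part (c).** Let $C$ denote constants independent of $t$ and of the dimensions. On $\mathcal B$ we have $\|\nabla_df\|\le2\mu_dr_d+2(\Gamma r)_d$, so $\|\nabla_dF(\theta^t;X^t)\|_{L^2}\le C$. The sample gradients are Lipschitz and $\mathcal B$ is bounded, so the same holds at $\theta^{t,d}$. By (2), $\|\theta^{t,d}-\theta^t\|_{L^2}\le C\alpha_t$. Consequently

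$$
\|\nabla_dF(\theta^{t,d};X^t)-\nabla_dF(\theta^t;X^t)\|_{L^2}\le C\alpha_t .
$$

Before projection, the update thus differs from a parallel update by at most $C\alpha_t^2$ in $L^2$.

Put $m_t=(t+\tau)\max_d\|\Delta_d^t\|_{L^2}/v_d$. Applying (5) to the parallel update gives

$$
m_{t+1}\le\sqrt{m_t^2+1}+C\alpha_t .
$$

The map $x\mapsto\sqrt{x^2+1}$ is increasing and 1-Lipschitz on $[0,\infty)$. Hence $m_t\le\sqrt{m_0^2+t}+C\sum_{k<t}\alpha_k\le C\sqrt{t+1}$. Squaring the recursion now gives $m_{t+1}^2\le m_t^2+1+C/\sqrt{t+1}$. Summing yields $m_t^2\le t+O(\sqrt t)$, which proves the claim. ∎

### A.3 Proof of Lemma A.2

The vectors $e_j-\mathbf 1/N$ sum to zero, are orthogonal to $w$, and have squared norm $1-1/N$. The span of the $y_j$ contains their mean $w$, hence $\mathbf 1$, hence every $e_j$. So the $y_j$ form a basis.

We have $\langle y_i,y_j\rangle=\delta_{ij}+1/\tau-1/N$ and $\langle w,y_j\rangle=\|w\|^2=1/\tau$. The normal equations give

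$$
P_Sw=\frac{\sum_{j\in S}y_j}{\tau+k-k\tau/N},\qquad \|w-P_Sw\|^2=\frac1\tau-\frac{k}{\tau(\tau+k-k\tau/N)}=h_k^2 .\qquad∎
$$

### A.4 Proof of Lemma A.3

We build a partition of unity that selects among the $\ell_S$, and then average over scales to make its derivatives negligible.

**Step 1: the partition of unity.** Since the $y_j$ are linearly independent, the quadratic forms $D_S^2+D_{S'}^2$ and $D_{S\cap S'}^2$ have the same kernel. As $\mathcal S$ is finite, there is $C_0\ge1$ with

$$
D_{S\cap S'}^2\le C_0\,(D_S^2+D_{S'}^2)\qquad(S,S'\in\mathcal S). \tag{6}
$$

Put $A=2C_0+2$, $b_k=A^{T+1-k}$ and $H=\sqrt{b_0+2}$. Add a null label $\diamond$ to $\mathcal S$, and give each label a score:

$$
V_S(z)=b_{|S|}-D_S(z)^2,\qquad V_\diamond(z)=0 .
$$

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For each label $a$, define

$$
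\omega_a=\prod_{a'}\chi(V_{a'}-V_a),\qquad \pi_a=\frac{\omega_a}{\sum_{a'}\omega_{a'}} .
$$

A label with maximal score has $\omega_a=1$. So the denominator is at least $1$, and each $\pi_a$ is smooth. Set

$$
\psi=\sum_{S\in\mathcal S}\pi_S\,\ell_S .
$$

Call $a$ *active* at $z$ if $V_a(z)>\max_{a'}V_{a'}(z)-1$. An inactive label has weight zero, and it contributes the factor $1$ to the product of every active label. The weights can therefore be computed from any collection of labels that contains the active ones.

If $D_S(z)>H$, then $V_S(z)<-2$ while $V_\diamond=0$. So $S$ is inactive near $z$.

**Step 2: if $D_S(z)<1$, only subsets of $S$ are active at $z$.** We have $V_S(z)>1$. Hence $\diamond$ is inactive and every active label has a positive score.

Suppose $S'\not\subseteq S$ is active, and put $b=b_{|S'|}$. Then $D_{S'}(z)^2<b$. Since $|S\cap S'|<|S'|$, inequality (6) gives

$$
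V_{S\cap S'}(z)\ge Ab-C_0(1+b)\ge2b\ge V_{S'}(z)+1 .
$$

This contradicts the activity of $S'$.

**Step 3: the identity near each subspace.** Let $D_S(z)<1$. Step 2 applies at both $z$ and $P_Sz$. For $S'\subseteq S$, orthogonality gives

$$
D_{S'}(z)^2=D_{S'}(P_Sz)^2+D_S(z)^2,\qquad \ell_{S'}(z)=\ell_{S'}(P_Sz)+\ell_S(z).
$$

By the first identity, the score differences among subsets of $S$ are the same at $z$ and $P_Sz$. So the weights agree at these two points, and they sum to $1$ over the subsets of $S$. The second identity now yields

$$
\psi(z)=\psi(P_Sz)+\ell_S(z)\qquad\text{whenever }D_S(z)<1. \tag{7}
$$

**Step 4: derivatives of the weights.** Write

$$
\nabla\psi=\sum_S\pi_S\nabla\ell_S+G,\qquad G=\sum_S\ell_S\nabla\pi_S .
$$

Near any point $z$, the weights can be computed from $\diamond$ and the sets with $D_S(z)\le H$. For these sets, $\|\nabla V_S(z)\|\le2H$ and $|\ell_S(z)|\le\|c\|h_0H$. The derivative $\chi'$ is bounded and the denominator is at least $1$. Hence $\|G\|\le C_1$ everywhere, for some finite $C_1$.

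We claim that

$$
G(z)=0\qquad\text{if } D_S(z)\notin[1,H]\text{ for every }S\in\mathcal S. \tag{8}
$$

If every $D_S(z)$ exceeds $H$, then $\pi_\diamond=1$ near $z$.

Otherwise the family $\{S:D_S(z)<1\}$ is nonempty. It is closed under intersection: (6) gives $D_{S\cap S'}(z)^2<2C_0\le H^2$, and the range $[1,H]$ is excluded. Let $S_0$ be its smallest member. By Step 2, only subsets of $S_0$ are active near $z$. Every proper subset $S$ of $S_0$ has $D_S(z)>H$ and is inactive near $z$. So $\pi_{S_0}=1$ near $z$.

In both cases the weights are locally constant, which proves (8).

**Step 5: averaging over scales.** Choose a positive integer $L\ge C_1|\mathcal S|/\varepsilon$. Put

$$
\varepsilon_l=\varepsilon(2H)^{-l},\qquad \varepsilon'=\varepsilon_L,\qquad \varphi(z)=\frac1L\sum_{l=1}^L\varepsilon_l\,\psi(z/\varepsilon_l).
$$

Property 3 follows from (7), applied at each scale.

If $\pi_S(z/\varepsilon_l)>0$, then $D_S(z)\le H\varepsilon_l\le\varepsilon/2$. Together with $|\ell_S|\le\|c\|h_0D_S$, this proves property 1.

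For property 2, we have

$$
\nabla\varphi(z)=\frac1L\sum_{l}\sum_S\pi_S(z/\varepsilon_l)\nabla\ell_S+\frac1L\sum_lG(z/\varepsilon_l).
$$

Every set with positive weight has $D_S(z)<\varepsilon$, hence $|S|\ge k$ and $\|\nabla_d\ell_S\|=c_dh_{|S|}\le c_dh_k$. So block $d$ of the first term has norm at most $c_dh_k$.

The intervals $[\varepsilon_l,H\varepsilon_l]$ are disjoint, so each number $D_S(z)$ lies in at most one of them. By (8), at most $|\mathcal S|$ of the vectors $G(z/\varepsilon_l)$ are nonzero. The second term therefore has norm at most $C_1|\mathcal S|/L\le\varepsilon$. ∎

### A.5 Proof of Theorem 3.3

**Parameters.** Replacing $u$ by $(1-\delta/4)u$ and $\delta$ by $\delta/2$, we may assume that $(Mu)_d<\sigma_d$ for every $d$. Put

$$
\beta_d=\min\{\sigma_d,\lambda_du_d\},\qquad c_d=\lambda_du_d-\beta_d .
$$

Since $\Gamma$ has no zero row and $u>0$, we have $0\le c_d<(\Gamma u)_d$.

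Choose $N>T$ with $h_T^2>(1-\delta)/(T+\tau)$. Then choose $\varepsilon>0$ so small that, for all $d$,

$$
\varepsilon\Big(1+\sum_i\Gamma_{di}\Big)\le\big[(\Gamma u)_d-c_d\big]h_T, \tag{9}
$$

$$
\varepsilon\le\tfrac12u_dh_T,\qquad \varepsilon\|c\|h_0<\tfrac18h_T^2\sum_i\lambda_iu_i^2, \tag{10}
$$

$$
(u_dh_T-\varepsilon)^2\ge(1-\delta)\frac{u_d^2}{T+\tau}. \tag{11}
$$

Take $\varphi$ and $\varepsilon'$ from Lemma A.3. None of these choices depends on $n$.

**The instance.** Let $n>N$ and let $U:\mathbb R^N\to\mathbb R^n$ be a linear isometry. Write $z_d=U^\top\theta_d$. The sample $X$ is uniform on $\{1,\dots,N\}$. Set $\theta^0=0$, $\theta_d^*=u_dUw$, and

$$
F(\theta;j)=\sum_d\Big[\frac{\lambda_d}2\|\theta_d\|^2-\langle z_d,c_dw+\beta_dy_j\rangle\Big]+\varphi(z).
$$

Then $\|\theta_d^*\|=u_d/\sqrt\tau\le r_d$. Averaging over $j$ gives

$$
f(\theta)=\sum_d\frac{\lambda_d}2\big(\|\theta_d-\theta_d^*\|^2-\|\theta_d^*\|^2\big)+\varphi(z).
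$$

The gradient noise in block $d$ is $-\beta_dU(y_j-w)$. It has mean zero and norm at most $\sigma_d$, so Assumption 3.4 holds.

If $D_S(z)<\varepsilon$ and $|S|=k\le T$, then for every $i$,

$$
\|\theta_i-\theta_i^*\|\ge\|(I-P_S)(z_i-u_iw)\|\ge u_ih_k-\varepsilon\ge\tfrac12u_ih_T>0 . \tag{12}
$$

By property 1, the term $\varphi(z)$ therefore vanishes near every $\theta$ that has a block equal to its value in $\theta^*$. Since $K\ge2$, it follows that $f_d^*(\theta_d)=\frac{\lambda_d}2\|\theta_d-\theta_d^*\|^2+\text{const}$. This gives Assumptions 3.1 and 3.2.

Wherever $\varphi(z)\ne0$, (12) holds for some $k$. Then property 1 and (10) give $f(\theta)>f(\theta^*)$. So $\theta^*$ is the unique global minimizer.

Next, $\nabla_df(\theta)-\nabla f_d^*(\theta_d)=U\nabla_d\varphi(z)$. This vector is zero unless property 2 applies. In that case (9), the inequality $h_k\ge h_T$, and (12) give

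$$
\|\nabla_d\varphi(z)\|\le c_dh_k+\varepsilon\le\sum_i\Gamma_{di}(u_ih_k-\varepsilon)\le\sum_i\Gamma_{di}\|\theta_i-\theta_i^*\| .
$$

This is Assumption 3.3.

To handle distant queries, we use $gF$ as the final instance, where $g(\theta)=\chi(\|\theta\|^2-16\|r\|^2)$. The factor $g$ equals $1$ near $\mathcal B$, so all the assumptions persist. It vanishes for $\|\theta\|\ge R:=(16\|r\|^2+1)^{1/2}$. Since $f(\theta^*)<0$ and $0\le g\le1$, the point $\theta^*$ is still the unique global minimizer.

**What the queries reveal.** Draw $U$ from the uniform (Haar) distribution, independently of the samples and of the algorithm's random seed. Let $S=\{X_1,\dots,X_T\}\in\mathcal S$. For $j\in S$, define

$$
\tilde F(\theta;j)=\sum_d\Big[\frac{\lambda_d}2\|\theta_d\|^2-\langle P_Sz_d,c_dw+\beta_dy_j\rangle\Big]+\varphi(P_Sz).
$$

Since $P_Sz_d=(UP_S)^\top\theta_d$, this function depends on $U$ only through $UP_S$. As $P_Sy_j=y_j$,

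$$
F(\theta;j)-\tilde F(\theta;j)=-\ell_S(z)+\varphi(z)-\varphi(P_Sz).
$$

By property 3, this difference is zero when $D_S(z)<\varepsilon'$. Thus $gF$ and $g\tilde F$ agree, with all their derivatives, on the open set

$$
\mathcal O=\{\theta: D_S(z)<\varepsilon'\}\cup\{\theta:\|\theta\|>R\}.
$$

We may assume $\|\hat\theta_d\|\le r_d$, because applying $\Pi_d$ does not increase the error in block $d$. Run the algorithm on $g\tilde F$, and condition on the samples, the seed and $UP_S$. Its at most $Q=e^{\nu n}$ queries and its output are then fixed points.

For a unit vector $a\in\ker P_S$, the vector $Ua$ is conditionally uniform on the unit sphere of a subspace of dimension $n-|S|\ge n-N$. The spherical cap bound (Ball, 1997, Lemma 2.2) gives, for any fixed $x$ with $\|x\|\le R$,

$$
\mathbb P\big(|\langle x,Ua\rangle|\ge s\big)\le2\exp\Big(-\frac{(n-N)s^2}{2R^2}\Big).
$$

Take $s=\varepsilon'/\sqrt{KN}$. Apply a union bound over an orthonormal basis of $\ker P_S$, and over the $K$ blocks of the output and of every query of norm at most $R$. All these points satisfy $D_S(z)<\varepsilon'$, except with probability at most

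$$
2KN(Q+1)\exp\Big(-\frac{(n-N)\varepsilon'^2}{2KNR^2}\Big).
$$

For $\nu=\varepsilon'^2/(4KNR^2)$ and large $n$, this is at most $\delta$.

Outside the exceptional event, every query lies in $\mathcal O$. By induction over the queries, the runs on $gF$ and $g\tilde F$ coincide. Their common output satisfies $D_S(z)<\varepsilon$, so (12) and (11) give

$$
\|\hat\theta_d-\theta_d^*\|^2\ge(u_dh_T-\varepsilon)^2\ge(1-\delta)\frac{u_d^2}{T+\tau}\qquad\text{for all }d .
$$

This event has probability at least $1-\delta$ on average over $U$. It therefore has at least that probability for some fixed $U$. ∎

### A.6 Proof of Theorem 3.4

For fixed $T$ and $\delta$, a subexponential query budget is below $e^{\nu n}$ once $n$ is large. Letting $\delta\to0$ in Theorem 3.3 gives

$$
\mathcal R_d(T)\ge\frac{u_d^2}{T+\tau}\qquad\text{whenever } u>0,\quad Mu\le\sigma,\quad u/\sqrt\tau\le r. \tag{13}
$$

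**Part (a).** Take $u=v$ in (13). For the upper bound, Theorem 3.2(b) applies with $s_0=1/\tau$. After $T$ sweeps, parallel AM has used $T$ samples and $T$ queries, and its error in block $d$ is at most $v_d^2/(T+\tau)$.

**Part (b).** Take $u=v$ and $\tau=\max_iv_i^2/r_i^2$ in (13). For the upper bound, use Theorem 3.2(b) with $\tau=\kappa$. Both bounds equal $v_d^2/T+O(T^{-2})$.

**Part (c).** By the Perron–Frobenius theorem, there is a nonzero $p\ge0$ with $\Lambda^{-1}\Gamma p=\rho p$. Then $Mp=(1-\rho)\Lambda p\le0$. Scale $p$ so that $p\le r$, with equality in some coordinate $d$. For $\delta\in(0,1)$, set

$$
u=(1-\delta)\sqrt\tau\,p+\Lambda^{-1}\sigma .
$$

Then $u>0$ and $Mu\le\sigma$. Also $u/\sqrt\tau\le r$ for all large $\tau$. Letting $\tau\to\infty$ and then $\delta\to0$ in (13) gives $\mathcal R_d(T)\ge r_d^2$. Returning $\theta^0$ attains this value. ∎
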